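# Missing the Goal by Remembering: Sharp Limits of Episodic Kernel Repulsion in Free Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Kernel Repulsion (EKR) penalises plans that end near the $K$ closest remembered states, with a weight equal to $\lambda$ times the mean goal cost. It is known to leave traps of bounded depth when a suitable exit is among the candidates. We show that this guarantee cannot be extended to reaching the goal, even without obstacles. Our setting is unbounded space of dimension $d\ge2$, with an exact model, exactly optimised one-step plans and finite memory.

If the available moves form an ellipsoid with a unique longest axis, then for every $\lambda>0$ and every $K$ the agent runs to infinity from all starts outside a tube of bounded width. If they form a ball and $K\ge2$, there is an explicit critical strength $\lambda_c$, above which a single deflection loses a distant goal forever. With small angular noise, every $\lambda>0$ makes the travel time at least quadratic in the initial distance, whereas the memoryless planner needs linear time. In the small-noise limit we also locate the two strengths at which the expected time to enter a large ball around the goal becomes infinite and at which entry ceases to be certain.

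## 1 Introduction

A world-model planner that minimises latent distance to a goal can stall behind an obstacle. Zhao et al. (2026) address this with EKR, which repels candidate plans from states visited earlier in the episode. They report gains on several benchmarks and bound the time spent in a trap. Their theory leaves open whether the agent arrives afterwards.

The easiest test is a world without traps, and EKR fails it. Take the empty square grid with four moves and the parameters that Zhao et al. use for FourRoom with LeWM. From $(10,10)$ the memoryless planner reaches the origin in 20 steps. EKR walks past it in a straight line forever (Proposition 1).

The cause is the normalisation. At distance $r$ the repulsion has weight about $\lambda r^2$, while the goal costs of two candidates differ by only $O(r)$. Far from the goal, the planner therefore mainly tries to get away from its last few positions. This gives it inertia, which limits the rate of turning towards the goal to order $1/(\lambda r)$. The bearing of the goal changes at a rate of order $1/r$. The two effects compete at every distance, and $\lambda$ decides which one wins.

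**Contributions.** All results are for the free-space model of Section 3.1.

- **Failure at every strength.** With an ellipsoid of moves that has a unique longest axis, EKR diverges from all starts outside a tube, for every admissible kernel, $K$ and $\lambda>0$ (Theorem 2).
- **A sharp threshold.** With a ball of moves and $K\ge2$, we compute the critical strength for recovering from a deflection far from the goal, and the miss distance above it (Theorem 3).
- **A phase diagram.** In the same setting with small noise, arrival near the goal has three regimes, whose boundaries we determine as the noise tends to zero (Theorem 4).
- **Limits of reweighting.** We prove a lower bound on travel time for arbitrary weight rules and show that it is attained (Theorem 5). With a ball of moves, taking $K=1$ removes the slowdown (Proposition 7).

## 2 Related Work

**Memory in planning.** Avoiding visited states goes back to tabu search (Glover, 1989) and reactive navigation (Balch and Arkin, 1993). The closest work is Zhao et al. (2026). Their sojourn theorem concerns leaving a set, and their window for $\lambda$ is a sufficient condition evaluated along a given trajectory. Our results contradict neither. Zheng and Mei (2025) give escape and convergence guarantees for potentials placed at detected trouble spots. Lin et al. (2026) store only stalled states and prove that their penalty vanishes near the goal. Those methods do not store the ordinary trail, so our lower bounds do not apply to them. We know of no earlier lower bound or threshold for arrival under EKR.

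**Motion driven by a trail.** Kranz et al. (2016) and Kranz and Golestanian (2019) linearise around a straight trail and find that self-interaction rescales rotational diffusion. We use the same kind of linearisation, with error bounds and with a goal present. Comets, Menshikov and Wade (2020) obtain ballistic motion from finite-memory avoidance in a different model.

**Unit-speed dynamics.** The continuum analogue of our turning law is the ray equation of optics, and the invariant in Theorem 3 is a discrete form of Clairaut's relation. With noise, the analogue is microcanonical Langevin dynamics, whose stationary law is independent of the noise level (Robnik and Seljak, 2023). What is new here is that EKR produces this motion, together with its constants and its long-time behaviour in discrete time.

**Recurrence criteria.** We use the power Lyapunov functions of Lamperti (1960), which Georgiou and Wade (2014) extend to walks with finitely many internal states. We also use correctors (Gordin, 1969; Papanicolaou, Stroock and Varadhan, 1977) and a contraction estimate of Doeblin–Fortet type. Our internal state is continuous and mixes slowly, so we prove the required estimates directly.

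## 3 Method

### 3.1 Problem formulation

The agent moves in $\mathbb R^d$, $d\ge2$, and the goal is the origin. Write
$$r_t=|z_t|,\qquad R=r_0,\qquad \tau(s)=\inf\{t:r_t\le s\}.$$
The planner knows that move $a$ leads to $z_t+a$, and selects
$$a_t\in\arg\min_{a\in\mathcal A}\ |z_t+a|^2+w_t\,\rho_K(z_t+a). \tag{1}$$
Except in Proposition 1, the moves are
$$\mathcal A=\Big\{a:\sum_i a_i^2/\ell_i^2\le1\Big\},\qquad 1=\ell_1\ge\dots\ge\ell_d>0 .$$
This is what a linear encoder makes of a ball of physical moves. We call $\mathcal A$ *elongated* if $\ell_2<1$ and *round* if $\ell_d=1$. The *baseline* is (1) with $w_t=0$.

**Memory and repulsion.** The memory starts as $\{z_0\}$. A position is admitted if its distance from the memory exceeds a threshold, which is at most $1/2$. The published parameters give $0.2$ for unit steps. The oldest entry is dropped beyond a finite capacity $M\ge\max(K,2)$.

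The repulsion $\rho_K(z)$ averages $k(|z-m|)$ over the $K$ entries $m$ nearest to $z$, or over all entries if there are fewer. The kernel $k$ is continuous on $[0,\infty)$ and smooth with $k'<0$ on $(0,\infty)$. EKR uses $k(x)=e^{-x^2/2\sigma^2}$.

**Weight.** The *EKR weight* is $w_t=\lambda c_t$, where $c_t$ is an average of candidate goal costs. For $r_t\ge1$ our theorems use only $(r_t-1)^2\le c_t\le(r_t+1)^2$. A *weight rule* is any positive function of the history.

**Execution.** The next position is $z_{t+1}=z_t+u_{t+1}$, with $u_{t+1}=a_t$ in the absence of noise. For round moves we also allow angular noise of size $\varepsilon$:
$$u_{t+1}=\sqrt{1-\varepsilon^2}\,a_t+\varepsilon\,\xi_{t+1}.$$
Given the past, $\xi_{t+1}$ is uniform among vectors of length $|a_t|$ orthogonal to $a_t$. Theorems 3–5 allow an arbitrary unit first displacement $u_1$. This includes the planner's own first step.

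### 3.2 Repulsion as inertia

For $K\ge2$ define
$$\lambda_c=\frac{4K}{\sum_{j=1}^{K-1}j\,|k'(j+1)|},\qquad
\gamma=\frac{\lambda_c}{\lambda},\qquad
\pi_1=\frac{\lambda_c}{2K}\sum_{j=1}^{K-1}\frac{j\,|k'(j+1)|}{j+1}. \tag{2}$$
For round moves, Appendix A.3 defines a heading $v_t$ as a weighted mean of recent displacements. Far from the goal, its leading-order change is
$$v_{t+1}-v_t\approx-\gamma\,(I-v_tv_t^\top)\frac{z_t}{r_t^2}+\pi_1\varepsilon\,\xi_{t+1}.$$
The first term describes a light ray in a medium of refractive index $r^{-\gamma}$. Non-radial rays fall into the origin when $\gamma>1$ and miss it when $\gamma<1$. The second term erases the heading in about $\varepsilon^{-2}$ steps, after which the motion is diffusive. This picture is only a guide. The proofs work with the exact process (1).

## 4 Results

### 4.1 Failure at every strength

**Proposition 1 (Empty grid).** *Let the moves be $\pm e_1,\pm e_2$ on $\mathbb Z^2$, and let $c_t$ be their mean goal cost. Take $\lambda=2$, $K=3$ and the Gaussian kernel with $\sigma=2$. If both coordinates of $z_0$ have absolute value at least $10$, EKR repeats its first move forever.*

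*Proof.* All four first moves have equal repulsion. By symmetry, assume $z_0=(-X,y)$ with $X\ge y\ge10$ and first move $e_1$. At $(x,y)$ the weight is $2(x^2+y^2+1)$. Compared with continuing, turning saves at most $2(x+y)$ in goal cost and reversing saves $4x$.

At $t=1$ both savings are at most $2$. Either change raises $\rho_K$ by at least $(e^{-1/4}-e^{-1/2})/2>0.08$, so the agent continues.

For $t\ge2$, turning raises $\rho_K$ by
$$\tfrac13\big(e^{-1/4}+e^{-5/8}-e^{-1/2}-e^{-9/8}\big)=0.1276\ldots>\tfrac18,$$
and reversing raises it by more. Finally, $(x^2+y^2+1)/4$ exceeds $2(x+y)$ because $(y-4)^2>31$, and exceeds $4x$ because $y^2>63$. ∎

A continuum of moves does not help. Let $z^\perp$ be the component of $z$ orthogonal to $e_1$.

**Theorem 2 (Elongated moves).** *Let $\mathcal A$ be elongated, let $K\ge1$, and let there be no noise. There is a constant $C$, depending only on $\mathcal A,k,K,M$, with the following properties.*

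*(a) Suppose $R\ge4$, $|z_0^\perp|\ge R/2$, and a weight rule satisfies $w_t\ge Cr_t$ whenever $r_t\ge R/4$. Then $r_t\ge R/4$ for all $t$, and $r_t\to\infty$.*

*(b) Take the EKR weight with any $\lambda>0$. If $|z_0^\perp|\ge2C(1+1/\lambda)$, then $|z_t^\perp-z_0^\perp|\le C/\lambda$ for all $t$, and $r_t\to\infty$.*

*The same holds if the bandwidth varies from step to step within a fixed compact subinterval of $(0,\infty)$.*

By (b), the total sideways correction over an infinite episode is bounded. The baseline gains at least $\ell_d$ per step until its final step, so it arrives from every start.

### 4.2 The critical strength

Round moves correspond to an encoder that preserves distances exactly.

**Theorem 3 (Sharp threshold).** *Let $\mathcal A$ be round, $K\ge2$ and $\varepsilon=0$, with the EKR weight. Fix the angle $\theta$ between $u_1$ and $-z_0$, and let $R$ be sufficiently large.*

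*(a) If $\lambda<\lambda_c$ and $\theta<\pi$, then $\tau(r_*)=O_\theta(R)$, for a radius $r_*$ independent of $R$ and $\theta$.*

*(b) If $\lambda>\lambda_c$ and $\theta>0$, then $\min_t r_t=\Omega_\theta(R)$ and $r_t\to\infty$. For $0<\theta<\pi/2$,*
$$\min_t r_t=R\,(\sin\theta)^{\lambda/(\lambda-\lambda_c)}+O_\theta(1).$$

### 4.3 Arrival under noise

Define the effective dimension
$$\delta=d-(d-1)\gamma .$$

**Theorem 4 (Phase diagram).** *Let $\mathcal A$ be round and $K\ge2$, with the EKR weight and $\delta\notin\{0,2\}$. Let $\varepsilon>0$ be sufficiently small, let $R\ge\varepsilon^{-4}$, and put $\tau=\tau(\varepsilon^{-3})$.*

*(a) If $\delta<0$, then*
$$\mathbb E\tau=(1+O(\varepsilon))\,\frac{d\,\pi_1^2}{4|\delta|}\,\varepsilon^2R^2 .$$

*(b) If $0<\delta<2$, then $\tau<\infty$ almost surely, but $\mathbb E\tau=\infty$.*

*(c) If $\delta>2$, then*
$$\Pr[\tau<\infty]=(\varepsilon^3R)^{-(\delta-2)+O(\varepsilon)},$$
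*and $r_t\to\infty$ almost surely on $\{\tau=\infty\}$.*

The boundaries are $\lambda=\frac{d-1}{d}\lambda_c$ and, for $d\ge3$, $\lambda=\frac{d-1}{d-2}\lambda_c$. Neither equals the noiseless threshold, although both approach it in high dimension.

### 4.4 Which components matter

Zhao et al. suggest annealing $\lambda$ or changing the reference cost. Theorem 2(a) and the next result apply to such changes.

**Theorem 5 (Any weight rule).** *Let $\mathcal A$ be round, $K\ge2$, and $\varepsilon>0$ sufficiently small.*

*(a) There is $c=c(d,k,K,M)>0$ such that, if $R\ge\varepsilon^{-3}$ and a weight rule satisfies $w_t\ge W$ whenever $|z_t-z_0|\le R/2$, then*
$$\Pr\big[\tau(R/2)>c\,\varepsilon^2\min(W,R^2)\big]\ge0.9 .$$

*(b) The bound is attained. For fixed $1<p<2$, let $w_t=r_t^p$ and $r_*=\varepsilon^{-3/(p-1)}$. If $R\ge2r_*$, then $\mathbb E\tau(r_*)=O(\varepsilon^2R^p)$.*

In particular, the EKR weight needs $\Omega(\varepsilon^2R^2)$ steps to halve the distance, for every fixed $\lambda>0$.

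Zhao et al. also observe that learned goal costs plateau. In our model, saturation makes matters worse.

**Corollary 6 (Other goal costs).** *Replace $|z|^2$, in (1) and in $c_t$, by $\Psi(|z|)$. Assume that $\Psi$ is $C^1$ with $\Psi,\Psi'>0$ on $(0,\infty)$, and that $r\Psi'(r)/\Psi(r)=\alpha+O(1/r)$ as $r\to\infty$. Then Theorems 3 and 4 hold with $\alpha\lambda_c/2$ in place of $\lambda_c$, including in $\gamma$, and with $\pi_1$ unchanged.*

For example, $\Psi(r)=r^2/(1+r^2)$ has $\alpha=0$. For $d\ge3$, every $\lambda>0$ then falls under Theorem 4(c) with $\delta=d$. Up to $O(\varepsilon)$, the arrival exponent is that of a random walk that ignores the goal. The baseline is unaffected by $\Psi$.

Finally, the assumption $K\ge2$ is necessary for round moves.

**Proposition 7 (One neighbour).** *Let $\mathcal A$ be round and $\varepsilon\le1/2$. The baseline has $\tau(2)\le2R$. With $K=1$ and any weight rule, planner (1), run from $t=0$, makes exactly the baseline's choices before $\tau(2)$.*

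*Proof.* The baseline selects $-z_t/r_t$. For $r_t\ge2$ this gives
$$r_{t+1}^2=r_t^2-2\sqrt{1-\varepsilon^2}\,r_t+1<(r_t-\tfrac12)^2 .$$
Suppose the two planners have agreed so far. Then every position has been admitted, and every entry has norm at least $r_t$. The baseline's endpoint has norm $r_t-1$, so its repulsion is at most $k(1)$. Every endpoint is within distance $1$ of the entry $z_t$, so every repulsion is at least $k(1)$. The baseline's move therefore minimises both terms of (1), and it minimises the first uniquely. ∎

## 5 Limitations

**An idealised planner.** We treat a single episode with one-step plans, exact minimisation and no walls. The results do not dispute the reported benchmark gains.

**Distant goals.** Apart from Propositions 1 and 7, the results require large distances, with constants that may depend on $M$. The positive parts of Theorems 3–5 bring the agent to a ball whose radius is independent of $R$. They say nothing about motion inside it. The failure statements and lower bounds hold for every smaller goal region.

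**Critical values.** We do not treat $\lambda=\lambda_c$ without noise, or $\delta\in\{0,2\}$ with noise.

## 6 Conclusion

Scaling repulsion by the mean goal cost lets the recent trail dominate the planning of distant moves. In free space this causes divergence for elongated moves. For round moves with $K\ge2$ it causes a sharp threshold and, under small noise, at least quadratic travel time. An efficient arrival guarantee for EKR must therefore restrict the geometry or the distance, or change the method.

## A Theoretical analysis

Constants may depend on the fixed parameters, but not on $R$, $t$ or $\varepsilon$ unless indicated. Write
$$N(x)=\frac x{|x|},\quad \bar z=N(z),\quad b(x)=-\frac{k'(x)}x,\quad q_j=z_t-z_{t-j},\quad K_t=\min(K,t+1),\quad \eta_t=\frac{2K_t}{w_t}.$$
If every position has been admitted, the planner minimises
$$J(a)=K_t\,\rho_K(z_t+a)+\tfrac12\eta_t|z_t+a|^2 .$$

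### A.1 Straight trails

**Lemma A.1.** *Let either $\mathcal A$ be elongated and $e=\pm e_1$, or $\mathcal A$ be round, $K\ge2$ and $e$ any unit vector. Suppose that $t\ge1$, that every position has been admitted, that the last $m=\min(t,M-1)$ displacements are within $\zeta$ of $e$, and that $\eta_t(r_t+1)\le\zeta$.*

*As $\zeta\to0$, all minimisers $a$ tend uniformly to $e$. For small $\zeta$ they lie on $\partial\mathcal A$ and satisfy, for some scalar $\nu$,*
$$\sum_{j=0}^{K_t-1}b(|a+q_j|)(a+q_j)-\eta_t(z_t+a)=\nu\,(a_i/\ell_i^2)_{i\le d}. \tag{3}$$
*If $\varepsilon$ is also small, the next position is admitted.*

*Proof.* Up to an additive constant, $J$ converges uniformly to $J_0(a)$, the sum of the $K_t$ largest values among $k(|a+je|)$, $0\le j\le m$. Since $|a+je|\le j+1$,
$$J_0(a)\ge\sum_{j<K_t}k(|a+je|)\ge\sum_{j<K_t}k(j+1)=J_0(e).$$
If $K_t\ge2$, equality forces $|a+e|=2$ and hence $a=e$. If $K_t=1$, the moves are elongated, so equality forces $a=\pm e$, and $J_0(-e)=k(0)>k(1)$. Thus $e$ is the unique minimiser of $J_0$, and compactness gives the first claim.

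Near $a=e$, the distances to the entries are close to $1,\dots,m+1$. The nearest entries are therefore the most recent ones, and the left side of (3) is $-\nabla J$. It is close to a positive multiple of $e$. So the minimiser lies on the boundary, and (3) is the Lagrange condition. Finally, $(u_{t+1}+q_j)\cdot e>1/2$ for all $j\le m$, which gives admission. ∎

### A.2 Proof of Theorem 2

All estimates here and in Lemma A.1 are uniform over bandwidths in a compact interval. Fix a small $\zeta$ and then a large $\Lambda$. We claim that there are $e=\pm e_1$ and $\vartheta<1$ such that, as long as $r_s\ge1$ and $w_s\ge\Lambda r_s$ for all $s\le t$,
$$|u_{t+1}-e|\le\zeta,\qquad |u_{t+1}^\perp|\le C_0\sum_{s\le t}\vartheta^{t-s}\frac{|z_s^\perp|}{w_s}. \tag{4}$$

At $t=0$ the objective is, up to a constant, a small perturbation of $k(|a|)$. Its minimiser is near one of $\pm e_1$, which we call $e$, and satisfies (3). For $t\ge1$ we use induction and Lemma A.1.

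Put $\tilde b_j=b(|a+q_j|)$, $S=\sum_j\tilde b_j$ and $\tilde B=\sum_jj\tilde b_j$. The component of (3) along $e$ gives $\nu=S+\tilde B+o(1)$ as $\zeta\to0$. For $i\ge2$, equation (3) reads
$$(\nu/\ell_i^2-S+\eta_t)\,a_i=\sum_j\tilde b_j(q_j)_i-\eta_t(z_t)_i .$$
Because $\ell_2<1$, the coefficient on the left is at least $\tilde B+c$ for a constant $c>0$. Since $\tilde B$ is bounded, there is $\vartheta<1$ with $\tilde B/(\tilde B+c)\le\vartheta^K$. Hence
$$|a^\perp|\le\vartheta^K\max_{0\le i<K_t-1}|u_{t-i}^\perp|+\eta_t|z_t^\perp|/c,$$
where an empty maximum is zero.

Define $g_0=0$ and $g_{t+1}=\vartheta g_t+\eta_t|z_t^\perp|/c$. Since $g_{t-i}\le\vartheta^{-i}g_t$, induction gives $|u_{t+1}^\perp|\le g_{t+1}$. This is the second part of (4). It is $O(1/\Lambda)$, and $|a-e|\le2|a^\perp|$ on $\partial\mathcal A$ near $e$. This gives the first part and proves the claim. In particular, $z_t\cdot e$ grows by at least $1/2$ per step.

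(a) Suppose $r_s\ge R/4$ for all $s<t$. By (4),
$$|z_t^\perp|\ge R/2-O(t/C),\qquad z_t\cdot e\ge t/2-R .$$
For large $C$, the first bound is at least $R/4$ when $t\le4R$. The second is at least $R$ when $t\ge4R$. The induction therefore continues forever, and $r_t\to\infty$.

(b) Let $D=|z_0^\perp|$. While $|z_s^\perp|\in[D/2,2D]$, we have $w_s\ge\lambda r_s^2/4\ge\Lambda r_s$, provided $C$ is large. Summing (4) gives
$$|z_t^\perp-z_0^\perp|\le\frac{O(1)}\lambda\sum_{s<t}\frac{D}{D^2+(z_s\cdot e)^2}\le\frac C\lambda\le\frac D2 .$$
The sum is bounded by comparison with an integral, since the numbers $z_s\cdot e$ are $1/2$-separated. Again the induction continues forever. ∎

### A.3 The turning law

From now on $\mathcal A$ is round and $n=K-1\ge1$. For $1\le i,j\le n$ set
$$b_j=b(j+1),\qquad B=\sum_jjb_j,\qquad \mu_i=\frac1B\sum_{j\ge i}b_j,\qquad \pi_i=\frac{\sum_{l\ge i}\mu_l}{\sum_ll\mu_l}.$$
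Both $\mu$ and $\pi$ are probability vectors. Direct summation gives $\pi_1/B=\lambda_c/(2K)$, in agreement with (2).

For a tuple $U=(U^1,\dots,U^n)$, define $|U|=\max_i|U^i|$ and
$$\operatorname{osc}U=\max_{i,j}|U^i-U^j|,\qquad AU=\Big(\sum_i\mu_iU^i,\ U^1,\dots,U^{n-1}\Big),\qquad v(U)=N\Big(\sum_i\pi_iU^i\Big).$$
The matrix $A$ is stochastic and primitive, with stationary vector $\pi$. Tuples with $\operatorname{osc}U=0$ are called *diagonal*. For the process, put
$$U_t=(u_t,\dots,u_{t-n+1}),\qquad v_t=v(U_t),\qquad h_t=-2Kz_t/w_t .$$
Thus $\pi_1h_t/B=-\lambda_cz_t/w_t$. For the EKR weight this becomes
$$\pi_1h_t/B=-\gamma z_t/r_t^2+O(r_t^{-2}). \tag{5}$$

For $t\ge n$, move all multiples of $a$ in (3) to the right. The remaining vector and $a$ both point nearly along $e$. So, with $(U,h)=(U_t,h_t)$,
$$a=N\Big(\sum_{j=1}^nb(|a+q_j|)\,q_j+h\Big),\qquad q_j=U^1+\dots+U^j . \tag{6}$$
At $U=(e,\dots,e)$ and $h=0$, the right side equals $e$ for all nearby $a$. The implicit function theorem gives a unique local solution $a=F(U,h)$. It is smooth and commutes with orthogonal maps.

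For $U$ near $(e,\dots,e)$, one step can be written as
$$\Phi(U,h,y)=\Big(\sqrt{1-|y|^2}\,a+Q_ay,\ U^1,\dots,U^{n-1}\Big),\qquad a=F(U,h).$$
Here $y$ is uniform on the sphere of radius $\varepsilon$ in $e^\perp$, and
$$Q_ay=y-\frac{a\cdot y}{1+a\cdot e}(a+e)$$
is an isometry from $e^\perp$ to $a^\perp$. The map $\Phi$ is smooth. The law of $\Phi(U,h,y)$ does not depend on the base point $e$.

**Lemma A.2 (Turning law).** *Take $e=v=v(U)$ and $T=I-vv^\top$. If $\omega=\operatorname{osc}U+|y|+|h|$ is small, then*
$$\Phi(U,h,y)=AU+O\big((\operatorname{osc}U)^2+|y|+|h|\big), \tag{7}$$
$$Tv(\Phi(U,h,y))=\pi_1(y+Th/B)+O(\omega^3+\omega|h|). \tag{8}$$

*Proof.* By smoothness, $a$ and all $U^i$ are within $O(\omega)$ of $v$. A positive combination of such unit vectors has length equal to the sum of its coefficients times $1+O(\omega^2)$. Hence $b(|a+q_j|)=b_j+O(\omega^2)$.

The vector normalised in (6) therefore has length $B+O(\omega^2+|h|)$. Its image under $T$ is $B\sum_i\mu_iTU^i+Th+O(\omega^3)$. Also $TQ_ay=y+O(\omega^3)$. Thus the new displacement $u'$ satisfies
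$$Tu'=\sum_i\mu_iTU^i+y+Th/B+O(\omega^3+\omega|h|).$$
The components of $u'$ and the $U^i$ along $v$ are $1+O(\omega^2)$, which proves (7).

For (8), average the new tuple with weights $\pi$. Use $\pi^\top A=\pi^\top$ and $\sum_i\pi_iTU^i=0$. The average has length $1+O(\omega^2)$, so normalising it preserves the error bound. ∎

**Lemma A.3 (The trail stays straight).** *There are $\omega_0>0$ and $\vartheta<1$ with the following property. As long as $\varepsilon\le\omega_0$, $|h_s|\le\omega_0$ and $r_s\ge1$, every position is admitted, the steps from time $n$ onwards are given by $\Phi$, and*
$$\operatorname{osc}U_t=O\Big(\varepsilon+\sum_{1\le s<t}\vartheta^{t-s}|h_s|\Big). \tag{9}$$
*Moreover, there is a compact, orthogonally invariant set $\Omega$ of tuples of unit vectors, containing the diagonal, on which $\operatorname{osc}=O(\varepsilon)$. Steps with $|h|\le\varepsilon$ preserve $\Omega$, and $U_n\in\Omega$ if $|h_s|\le\varepsilon$ for $s<n$.*

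*Proof.* The powers of $A$ converge geometrically. So for some $\vartheta_0<1$ the seminorm
$$\|U\|_*=\sum_{l\ge0}\vartheta_0^{-l}\operatorname{osc}(A^lU)$$
is comparable with $\operatorname{osc}U$ and satisfies $\|AU\|_*\le\vartheta_0\|U\|_*$. Put $\vartheta=(1+\vartheta_0)/2$. Near the diagonal, (7) gives
$$\|\Phi(U,h,y)\|_*\le\vartheta\|U\|_*+O(\varepsilon+|h|).$$

For $1\le t<n$, equation (6) holds with fewer terms and a smaller multiple of $h_t$. It gives $|a_t-u_1|=O(|h_t|+\max_{s\le t}|u_s-u_1|)$. This proves (9) at $t=n$, and iteration proves it afterwards.

Throughout this induction, consecutive displacements differ by $O(\omega_0)$. The last $M$ of them are therefore within $O(M\omega_0)$ of each other. For small $\omega_0$, Lemma A.1 applies at the next step, which closes the induction. Finally take $\Omega=\{\|U\|_*\le C_1\varepsilon\}$ with $C_1$ large. ∎

### A.4 Proof of Theorem 3

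While the distance stays above a large constant, $|h_s|=O(1/r_s)$ and $1/r_s\le(1+t-s)/r_t$. So (9) gives $\operatorname{osc}U_t=O(1/r_t)$. By (5), (7) and (8),
$$u_{t+1}=v_t+O(1/r_t),\qquad v_{t+1}=v_t-\gamma(I-v_tv_t^\top)\frac{z_t}{r_t^2}+O(r_t^{-2}).$$
Also $\bar z_{t+1}=\bar z_t+(I-\bar z_t\bar z_t^\top)v_t/r_t+O(r_t^{-2})$. Hence $x_t=-v_t\cdot\bar z_t$ satisfies
$$r_{t+1}=r_t-x_t+O(1/r_t),\qquad x_{t+1}=x_t+(\gamma-1)\frac{1-x_t^2}{r_t}+O(r_t^{-2}), \tag{10}$$
with $r_n=R+O(1)$ and $x_n=\cos\theta+O(1/R)$.

Let $X_t=\operatorname{sign}(\gamma-1)\,x_t$. In both parts of the theorem, $X_n$ is bounded away from $-1$. Call the steps before $X_t$ first reaches $1/2$ the *first phase*.

During this phase, as long as $r_t$ exceeds a constant depending on $\theta$, each step raises $X_t$ by at least $c_\theta/r_t$. It changes $\log r_t$ by at most $2/r_t$. Thus $\sum1/r_t=O_\theta(1)$ and $r_t=\Theta_\theta(R)$. For large $R$ the condition on $r_t$ therefore never fails, and the phase lasts $O_\theta(R)$ steps.

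Afterwards $X_t\ge1/2$ persists while $r_t>r_*$, for a constant $r_*$ independent of $\theta$. Indeed, $X_t$ increases when it lies in $[1/2,3/4]$, and it always moves by less than $1/4$. By (10), the distance now falls by at least $1/4$ per step if $\gamma>1$, and rises by at least $1/4$ per step if $\gamma<1$.

It remains to compute the miss distance when $\gamma<1$ and $0<\theta<\pi/2$. The minimum occurs in the first phase, where $|x_t|$ is bounded away from $1$. By (10), each step changes
$$\log(1-x_t^2)+2(1-\gamma)\log r_t$$
by $O_\theta(R^{-2})$. Throughout the phase, therefore,
$$r_t^{1-\gamma}\sqrt{1-x_t^2}=R^{1-\gamma}\sin\theta\,\big(1+O_\theta(1/R)\big).$$
This gives the lower bound on $r_t$. It is attained, up to $O_\theta(1)$, at the step where $x_t$ changes sign. ∎

### A.5 An exact corrector

With noise, the drift towards the goal is of order $1/r$. An error of any fixed power of $\varepsilon$ per step would hide it at large distances. We therefore need a correction to the position that is exactly a martingale when $h=0$.

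Let $Pg(U)=\mathbb E\,g(\Phi(U,0,y))$, and let $\iota(U)=U^1$.

**Lemma A.4.** *For small $\varepsilon>0$ there are a number $\kappa=\pi_1^2\varepsilon^2/2+O(\varepsilon^3)$ and a map $f:\Omega\to\mathbb R^d$, with $\operatorname{Lip}f=O(\varepsilon^2)$ and $\sup|f|=O(\varepsilon^3)$, such that $\psi=v+f$ satisfies*
$$\psi-P\psi=\kappa\,\iota .$$

*Proof.* Let $\mathcal X$ be the space of Lipschitz maps $g:\Omega\to\mathbb R^d$ with $g(QU)=Qg(U)$ for all orthogonal $Q$. Taking $Q=-I$ shows $\sup|g|\le\operatorname{Lip}g$, so $\operatorname{Lip}$ is a complete norm on $\mathcal X$. The operator $P$ is bounded on $\mathcal X$ uniformly in $\varepsilon$. This follows from smoothness of $\Phi$ for nearby tuples, and from the supremum bound for distant ones.

By symmetry, $g(e,\dots,e)=\langle g\rangle e$ for a scalar $\langle g\rangle$ independent of $e$. Members of $\mathcal X_0=\{g:\langle g\rangle=0\}$ vanish on the diagonal, so
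$$\sup|g|=O(\varepsilon)\operatorname{Lip}g\qquad(g\in\mathcal X_0). \tag{11}$$

*Step 1: the defect $g_0=Pv-v$ is small.* Put $H(U,y)=v(\Phi(U,0,y))-v(U)$. By (8), $H(U,0)=O((\operatorname{osc}U)^3)$. Its derivatives up to order two therefore vanish on the diagonal, and $D_UH(U,0)=O((\operatorname{osc}U)^2)$.

Since $\mathbb Ey=0$, averaging over $y$ changes $H$ and $D_UH$ by $O(\varepsilon^2)$. Thus $g_0$ and its derivative are $O(\varepsilon^2)$ wherever $\operatorname{osc}=O(\varepsilon)$. Two points of $\Omega$ at distance at most $1$ are joined in such a region by a path of comparable length, obtained by normalising each coordinate of the segment between them. For more distant points use the supremum bound. Hence $\operatorname{Lip}g_0=O(\varepsilon^2)$. On the diagonal, (8) gives
$$\langle g_0\rangle=-\pi_1^2\varepsilon^2/2+O(\varepsilon^4).$$

*Step 2: a power of $P$ contracts Lipschitz constants on $\mathcal X_0$.* Fix $m$ such that $|A^mx-(\bar x,\dots,\bar x)|\le|x|/8$ for all tuples $x$, where $\bar x=\sum_i\pi_ix^i$.

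Take $g\in\mathcal X_0$ and $U,U'\in\Omega$ with $s=|U-U'|\le\sqrt\varepsilon$. Run $m$ steps from both tuples with $h=0$, base point $e=U^1$ and the same values of $y$. Call the results $Z,Z'\in\Omega$. Let $x$ be the coordinatewise projection of $U'-U$ onto $e^\perp$. By (7), the derivative of the $m$-step map at the diagonal, with zero noise, is $A^m$. Smoothness gives
$$Z'-Z=A^mx+O(\sqrt\varepsilon\,s).$$
The rotation $Q=\exp(\bar xe^\top-e\bar x^\top)$ satisfies $\|Q-I\|\le s$ and
$$QZ-Z=(\bar x,\dots,\bar x)+O(\sqrt\varepsilon\,s).$$
Since $QZ\in\Omega$, equivariance and (11) give
$$|g(Z')-g(Z)|\le|g(Z')-g(QZ)|+|(Q-I)g(Z)|\le\big(\tfrac18+O(\sqrt\varepsilon)\big)s\operatorname{Lip}g .$$
For $s>\sqrt\varepsilon$, (11) directly gives $|P^mg(U')-P^mg(U)|=O(\sqrt\varepsilon)\,s\operatorname{Lip}g$. Thus $\operatorname{Lip}P^mg\le\frac14\operatorname{Lip}g$.

*Step 3: solving the equation.* Let $\Pi g=g-\langle g\rangle\iota$, a projection onto $\mathcal X_0$. By (11), $\Pi P-P$ has norm $O(\varepsilon)$ on $\mathcal X_0$. Telescoping shows that $(\Pi P)^m$ has norm at most $1/2$ there. Therefore
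$$f=\sum_{l\ge0}(\Pi P)^l\,\Pi g_0$$
converges in $\mathcal X_0$, with $\operatorname{Lip}f=O(\varepsilon^2)$ and $\sup|f|=O(\varepsilon^3)$. The identity $f=\Pi Pf+\Pi g_0$ says that $\Pi(\psi-P\psi)=0$. So $\psi-P\psi=\kappa\iota$, where $\kappa=-\langle g_0\rangle-\langle Pf\rangle$ has the stated expansion. ∎

Set $L=1/\kappa=\Theta(\varepsilon^{-2})$ and, for $t\ge n$,
$$Y_t=z_{t-1}+L\psi(U_t).$$
Then $|Y_t-z_t|=O(L)$. Below, $\Delta$ is the increment from $t$ to $t+1$, $\mathbb E_t$ is conditional expectation given the past, and $T=I-v_tv_t^\top$.

**Lemma A.5 (Moments).** *If $|h_s|\le\varepsilon^2$ and $r_s\ge1$ for all $s\le t$, then $|\Delta Y|=O(1/\varepsilon)$ and*
$$\mathbb E_t\Delta Y=L\big(\pi_1Th_t/B+O(\varepsilon|h_t|)\big),\qquad
\mathbb E_t[\Delta Y\Delta Y^\top]=\frac{2L}{d-1}\big(T+O(\varepsilon)\big). \tag{12}$$
*If also $|h_t|=O(\varepsilon^3)$, then*
$$\mathbb E_t\Delta(vv^\top)=-\frac{2d\kappa}{d-1}\Big(v_tv_t^\top-\frac Id\Big)+O(\varepsilon^3). \tag{13}$$

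*Proof.* Use base point $v_t$, so that $\mathbb Ey=0$ and $\mathbb E[yy^\top]=\varepsilon^2T/(d-1)$. We have $\Delta Y=u_t+L\Delta\psi$. By Lemma A.4, this would have mean zero if $h_t$ were zero.

By (8), the derivative of $v\circ\Phi$ in $h$ at $((v_t,\dots,v_t),0,0)$ is $\pi_1T/B$. By smoothness, changing $h$ from $0$ to $h_t$ therefore changes $v(U_{t+1})$ by $\pi_1Th_t/B+O(\varepsilon|h_t|)$. It changes $f(U_{t+1})$ by $O(\varepsilon^2|h_t|)$. This gives the mean.

Equation (8) also gives $\Delta Y=L\pi_1y+O(1)$. This yields the size bound and, since $L\pi_1^2\varepsilon^2=2+O(\varepsilon)$, the second moment.

For (13), write $v_{t+1}=\sqrt{1-|x|^2}\,v_t+x$, where $x=\pi_1y+O(\varepsilon^3)$ by (8). Expanding gives
$$\mathbb E_t\Delta(vv^\top)=-2\kappa\,v_tv_t^\top+\frac{2\kappa}{d-1}T+O(\varepsilon^3),$$
which is (13). ∎

**Proof of Theorem 5(a).** If $W\le3KR/\varepsilon^2$, the claim follows from the unit speed limit once $c<1/(6K)$.

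Otherwise, stop the process when $|z_t-z_0|$ first reaches $R/2$, or after $c\varepsilon^2\min(W,R^2)$ steps. Before stopping, $|h_t|\le3KR/W\le\varepsilon^2$. By (12), the accumulated drift of $Y$ is $O(cR)$, and its martingale part has second moment $O(cR^2)$.

Since $L=O(\varepsilon R)$, moving $z$ by $R/2$ requires moving $Y$ by at least $R/3$. For small $c$, Chebyshev's inequality bounds the probability of this by $O(c)\le0.1$. ∎

### A.6 Proof of Theorem 4

Before $\tau$ we have $r_t>\varepsilon^{-3}$ and $|h_t|=O(\varepsilon^3)$, so Lemma A.5 applies.

**Lemma A.6 (Lyapunov functions).** *For every real $p$ there is an adapted process $V_t=r_t^p(1+O(\varepsilon))$, $n\le t\le\tau$, such that for $t<\tau$,*
$$\mathbb E_t\Delta V=\frac Ld\big[p(p-2+\delta)+O(\varepsilon)\big]r_t^{p-2}. \tag{14}$$
*The constants are uniform for $p$ in a bounded set.*

*Proof.* Let $\varphi(z)=|z|^p$ and
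$$G(z)=\frac{\nabla^2\varphi(z)}{d-1}-\gamma p|z|^{p-2}\bar z\bar z^\top .$$
Expand $\varphi(Y_{t+1})$ to second order about $Y_t$. The remainder is $O(\varepsilon^{-3}r_t^{p-3})$. Using $|Y_t-z_t|=O(\varepsilon r_t)$ with (5) and (12), we obtain
$$\mathbb E_t\Delta\varphi(Y)=L\operatorname{tr}\big(TG(z_t)\big)+O(L\varepsilon r_t^{p-2}).$$
To remove the dependence on the heading, define
$$V_t=\varphi(Y_t)-\frac{d-1}{2d}L^2\operatorname{tr}\Big[\Big(v_tv_t^\top-\frac Id\Big)G(z_t)\Big].$$
The second term is $O(\varepsilon^2r_t^p)$. By (13), its conditional drift is
$$L\operatorname{tr}\Big[\Big(v_tv_t^\top-\frac Id\Big)G(z_t)\Big]+O\big(L^2\varepsilon^3r_t^{p-2}+L^2r_t^{p-3}\big).$$
Both errors are $O(L\varepsilon r_t^{p-2})$. The two main terms add up to $L(1-1/d)\operatorname{tr}G(z_t)$. Finally,
$$(d-1)\operatorname{tr}G(z)=p\big(p+d-2-(d-1)\gamma\big)|z|^{p-2}=p(p-2+\delta)|z|^{p-2}. \qquad∎$$

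We stop each $V$ at $\tau$. If the bracket in (14) is bounded above by a negative constant, $V$ is a nonnegative supermartingale. Then, almost surely,
$$V_t\text{ converges}\qquad\text{and}\qquad\sum_{n\le t<\tau}r_t^{p-2}<\infty. \tag{15}$$

*(a) The case $\delta<0$.* For $p=2$ the drift is $(2L/d)(\delta+O(\varepsilon))$, so $\mathbb E\tau<\infty$. The exponent $p'=2-\delta/2>2$ also gives a supermartingale. Thus $r_{t\wedge\tau}$ has bounded moments of order $p'$, and the process with $p=2$ is uniformly integrable. Optional stopping gives
$$\frac{2L}{d}\big(|\delta|+O(\varepsilon)\big)\,\mathbb E(\tau-n)=\mathbb EV_n-\mathbb EV_\tau=R^2(1+O(\varepsilon)).$$
Substituting $1/L=\pi_1^2\varepsilon^2/2+O(\varepsilon^3)$ proves (a).

*(b) The case $0<\delta<2$.* The exponent $p=1-\delta/2\in(0,1)$ gives a supermartingale. On $\{\tau=\infty\}$, the first part of (15) makes $r_t$ bounded, while the second makes it tend to infinity. So $\tau<\infty$ almost surely.

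The exponent $p=2-\delta/2\in(1,2)$ gives a submartingale. Stop it also when the distance first reaches a large level $S$. Optional stopping shows that this happens before $\tau$ with probability at least $cR^pS^{-p}$.

From that time, apply the argument for Theorem 5(a) with $|h_t|=O(1/S)$. With conditional probability at least $0.9$, a further $c'\varepsilon^2S^2$ steps pass before $\tau$. Thus $\mathbb E\tau\ge c''\varepsilon^2R^pS^{2-p}$ for all large $S$, and $\mathbb E\tau=\infty$.

*(c) The case $\delta>2$.* Take $p_\pm=2-\delta\pm C\varepsilon<0$, with $C$ large enough to dominate the error in (14). The exponent $p_+$ gives a supermartingale. By (15), $r_t\to\infty$ on $\{\tau=\infty\}$. The exponent $p_-$ gives a bounded submartingale, which tends to zero on that event. Since $\varepsilon^{-3}-1\le r_\tau\le\varepsilon^{-3}$, optional stopping yields
$$(1-O(\varepsilon))(\varepsilon^3R)^{p_-}\le\Pr[\tau<\infty]\le(1+O(\varepsilon))(\varepsilon^3R)^{p_+}.$$
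As $\varepsilon^3R\ge1/\varepsilon$, the prefactors can be absorbed into the exponents. ∎

### A.7 Other weights and costs

**Proof of Theorem 5(b).** Before $\tau(r_*)$ we have $r_t>\varepsilon^{-3}$ and $|h_t|=2Kr_t^{1-p}\le2K\varepsilon^3$. Repeat Lemma A.6 with $\pi_1h_t/B=-\lambda_cz_t/r_t^p$ and
$$G(z)=\frac{\nabla^2\varphi(z)}{d-1}-p\lambda_c\,\bar z\bar z^\top .$$
This matrix is bounded and has derivative $O(1/|z|)$, so all error terms are $O(L\varepsilon)$. Its trace is $-p\lambda_c+O(|z|^{p-2})$. For small $\varepsilon$ we get $\mathbb E_t\Delta V\le-cL$. Since $V\ge0$, it follows that $\mathbb E\tau(r_*)\le n+O(R^p/L)=O(\varepsilon^2R^p)$. ∎

**Proof of Corollary 6.** The assumption gives $\Psi(|z_t+a|)=\Psi(r_t)(1+O(1/r_t))$ for all moves, and hence the same estimate for $c_t$. The goal term of $J$ is now $K_t\Psi(|z_t+a|)/w_t$. It varies by $O(1/r_t)$ over $\mathcal A$, and its gradient is $\eta\,(z_t+a)$ with
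$$\eta=\frac{K_t\,\Psi'(|z_t+a|)}{w_t\,|z_t+a|}=\frac{K_t\big(\alpha+O(1/r_t)\big)}{\lambda r_t^2}.$$
So Lemma A.1 and (6) hold with $h_t=-\eta z_t$, where $\eta$ is evaluated at the minimiser. This vector is determined before the noise is drawn, and it satisfies (5) with $\gamma=\alpha\lambda_c/(2\lambda)$. The proofs of Theorems 3 and 4 use no other property of the cost. ∎

### A.8 Discussion

For the Gaussian kernel with the default $K=3$,
$$\lambda_c=\frac{6\sigma^2}{e^{-2/\sigma^2}+3e^{-9/(2\sigma^2)}}.$$
The table evaluates this for the two bandwidth rules of Zhao et al. It assumes a nearly straight trail of unit steps, inactive floors, and candidates spread uniformly over the unit sphere.

| Bandwidth rule | $\sigma$ | $\lambda_c$ |
|---|---|---|
| Observation calibration, $\beta=2$ | 2 | 15.2 |
| Endpoint calibration, $\tau_\sigma=1$ | 1 | 35.6 |

In their three navigation sweeps with non-hierarchical models, the decline at large $\lambda$ first takes success below the baseline at $\lambda=24$, $24$ and $48$. These values are of the same order as $\lambda_c$. Those episodes are short and their encoders are learned, so the agreement may be a coincidence, and our theorems do not establish it as the cause.
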